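# Tight Analysis of Subset Selection for $\ell_p$ Tensor Network Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a tensor of order $d$ can be approximated in entry-wise $\ell_p$ norm from a few of its own fibers, compared with the best tree tensor network of rank $k$. For matrices, selecting $k$ columns loses at most a factor $k+1$. For tensor trains in $\ell_2$, the loss is polynomial in $k$ and $d$. We show that for $p\ne2$ the loss is governed by a search game on the tree.

Let $s$ be the number of edge queries needed to locate a hidden mode. Subset selection has approximation ratio $k^{|1/2-1/p|\,s}$, up to a fixed power of $k$ and a constant depending on the tree. This is tight for every $1\le p\le\infty$ on all bounded-degree trees with a mode at each vertex. On arbitrary trees the term $|1/2-1/p|\,s$ is correct within a factor $8$, so the ratio for the Tucker format is exponential in $d$.

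For tensor trains the ratio is $k^{(1+o(1))|1/2-1/p|\log_2d}$. Consequently, the quasi-polynomial factor in the known Chebyshev-norm guarantees for tensor-train cross approximation is necessary, for every choice of pivots and every amount of oversampling.

## 1 Introduction

Tensor networks are a standard way to compress multi-way data in machine learning, scientific computing and physics. Let $T$ be a tree with $d\ge2$ distinguished vertices, called *modes*, which include all its leaves. Each edge of $T$ splits the modes into two groups, and so unfolds a tensor $X\in\mathbb R^{n_1\times\cdots\times n_d}$ into a matrix. Let $\operatorname{rank}_TX$ be the largest rank of these matrices. Given a data tensor $A$, the approximation problem is

$$\mathsf{OPT}=\min_{\operatorname{rank}_TX\le k}\|A-X\|_p, \tag{1}$$

where $\|\cdot\|_p$ is the entry-wise norm. A path of modes gives the *tensor train* (TT) format. A star with the modes at its leaves gives the *Tucker* format, and a binary tree with the modes at its leaves gives the *hierarchical Tucker* format. The case $p=1$ is used for outliers and probability tables. The case $p=\infty$ is used when every entry must be accurate.

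Large tensors are rarely read in full. Cross and CUR algorithms [1, 7, 13, 14, 17] build their output from *fibers* of $A$, where a mode-$t$ fiber is the vector obtained by fixing all indices except the $t$-th. Algorithm 1 is the idealized form of these methods. It selects the best $R$ fibers in each mode and fits the best core.

> **Algorithm 1:** Fiber subset selection.
> 1. **Input:** a tensor $A$ and a budget $R$.
> 2. **For** every choice of at most $R$ fibers in each mode, with spans $S_1,\dots,S_d$:
> 3. &emsp;Run $\ell_p$ regression to find $Y\in S_1\otimes\cdots\otimes S_d$ minimizing $\|A-Y\|_p$.
> 4. **Return** the best $Y$.

We write $\alpha=\alpha_p(T,k,R)$ for the approximation ratio of Algorithm 1 for problem (1), over tensors of all sizes.

For matrices, subset selection is well studied. Chierichetti et al. [4] showed that $k$ columns achieve ratio $k+1$. Dan, Wang, Zhang, Zhou and Ravikumar [5] improved this to
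$$c_{p,k}=(k+1)^{\max(1/p,\,1-1/p)}$$
and proved it optimal for $p\ge2$. With more columns the ratio drops to about $k^{|1/2-1/p|}$ [12, 18]. For $p=2$ these results pass directly to tensors, because the squared error of projecting orthogonally in all modes is at most the sum of the squared errors in the single modes (cf. [7]). This gives $\alpha\le\sqrt{d(k^2+1)}$ for tensor trains with $R=k^2$.

For $p\ne2$ the known bounds are much larger. In the Chebyshev norm, Savostyanov [16] proved the factor $(2k+\kappa k+1)^{\lceil\log_2d\rceil}(k+1)^2$ for TT cross approximation when the error is small enough, where $\kappa$ is a condition number. Osinsky [15] obtained a factor of the form $k^{O(\log d)}$ without $\kappa$. These bounds leave a basic question open: is the growth of the exponent with $d$ an artifact of the analysis? In this work we show that it is not, and we determine the exponent.

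### 1.1 Our Results

Throughout, $\theta=|1/2-1/p|$ and $D$ is the largest degree of a mode in $T$. Thus $D\le2$ in the three formats above.

Suppose that one mode is hidden in a known set $B$. We may query an edge of $T$ and learn on which side of it the hidden mode lies. Let $s(B)$ be the number of adaptive queries needed in the worst case, a quantity studied in [2]. We call $s=s([d])$ the *search depth* of $T$. It equals $\lceil\log_2d\rceil$ for tensor trains and $d-1$ for the Tucker format, and it is $\Theta(\log d)$ for binary trees.

**Theorem 1.1 (Upper bound).** *Let $1\le p\le\infty$ and $R\ge k^D$. Then*
$$\alpha\le c_{p,k^D}\,(2k^\theta+1)^s .$$
*The bound holds even if the output must satisfy $\operatorname{rank}_TY\le k$.*

Our main result is that the search depth also gives a lower bound.

**Theorem 1.2 (Lower bound).** *For every tree $T$ there is $c_T>0$ such that the following hold for all $1\le p\le\infty$, $k$ and $R$.*

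1. *If every vertex of $T$ is a mode, then $\alpha\ge c_Tk^{\theta s}/R-1$.*
2. *In general, $\alpha\ge c_Tk^{\theta s/8}/R-1$.*

*For $p=\infty$, both bounds hold without the division by $R$.*

In the first case, with $R=k^D$, the exponent of $k$ lies between $\theta s-D$ and $\theta s+D$. This holds on both sides of $p=2$. For fixed $p\ne2$ and large $d$, the second case gives exponent $\Theta(d)$ for the Tucker format and $\Theta(\log d)$ for the hierarchical Tucker format.

For tensor trains we also make the dependence on $d$ explicit.

**Theorem 1.3 (Tensor trains).** *Let $T$ be a path of $d\ge3$ modes, and let $j=\lfloor\log_2(d+1)\rfloor-1$.*

1. *If $k^\theta\ge6d^2$, then*
$$\alpha\ge\frac1{8Rd^2}\left(\frac{k^\theta}{3d^2}\right)^j-1,$$
*already on tensors whose mode sizes are polynomial in $k$, $d$ and $R$.*
2. *If $p=\infty$ and $k\ge18(j+1)$, then for every $R$,*
$$\alpha\ge\left(\frac k{18(j+1)}\right)^{j/2}-1 .$$

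Fix $p\ne2$, and let $k^2\le R\le k^{O(1)}$. When $d\to\infty$ and $\log k/\log d\to\infty$, Theorems 1.1 and 1.3 give
$$\alpha=k^{(1+o(1))\,|1/2-1/p|\,\log_2d}.$$
So for tensor trains, polynomially many fibers give a polynomial ratio if and only if $p=2$.

We do not determine the additive term in the exponent, and we do not claim that the factor $8$ is optimal. The lower bounds need mode sizes larger than $R$, as they must.

### 1.2 Our Techniques

**Notations.** All tensors are real, and $p'$ is the exponent dual to $p$. A tensor lies in $U_1\otimes\cdots\otimes U_d$ exactly when its mode-$t$ fibers lie in $U_t$ for every $t$. For $m$ a power of two, $H$ is the $m\times m$ Sylvester–Hadamard matrix scaled to have entries $\pm m^{-1/2}$. It is symmetric and $H^2=I$.

**Analysis in Previous Work.** The weighted average argument of [5] handles one mode at a time. To combine modes we use the merging step that Guth Jarkovský, Molnár, Schuch and Cirac [8] used for matrix product operators. A similar balanced recursion appears in [16]. We merge with Lewis projections and follow an optimal search strategy. This gives the upper bound quickly, and the main work is in the lower bounds.

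**Hadamard Wires.** We look for a low-rank tensor whose mode-$t$ fibers are very close to a subspace $U_t$ for each $t$, although the tensor is far from $U_1\otimes\cdots\otimes U_d$. We then add noise so that selected fibers are no more useful than $U_t$. As in [5], Hadamard matrices supply the example. For $d=2$ and $p=\infty$, take
$$F=\begin{pmatrix}I&-H\\H&-I\end{pmatrix},\qquad U=\{(v,Hv):v\in\mathbb R^m\}.$$
The columns of $F$ lie in $U$. Negating the off-diagonal blocks puts the rows in $U$, at cost $2m^{-1/2}$. But the two diagonal blocks of any matrix in $U\otimes U$ have equal traces, so such a matrix is at distance at least $1$ from $F$.

We view this example as a *wire* between two modes. Each mode holds a bit, namely its block number, and the norm drops by $m^\theta$ when the bits disagree.

**Sinkless Orientations.** To gain the factor $m^\theta$ many times without multiplying ranks, we put a wire on each edge of $T$. Each mode may read all of its bits but one, and the target is the parity of the bits on all wires. This parity cannot be computed, because every orientation of a tree has a sink. However, a signed combination of orientations hides the sink unless $s$ wires disagree at once.

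Such signed combinations are called designs in proof complexity. On a path, ours is of the kind constructed by Buss and Pitassi [3]. On general trees, it corresponds to the known links between Nullstellensatz degree, reversible pebbling and edge rankings [6, 10]. We give direct proofs of the forms we need.

## 2 Analysis of Approximation Ratio

We use two known results.

**Lemma 2.1 ([5]).** *Let $V\in\mathbb R^{r\times n}$ have rank $r$, and let $\Delta$ be any matrix with $n$ columns. There is a set $J$ of $r$ columns such that $V_J$ is invertible and $\|\Delta-\Delta_JV_J^{-1}V\|_p\le c_{p,r}\|\Delta\|_p$.*

This is the inequality proved in Section 2 of [5]. That proof applies to any $V$ and $\Delta$, and the case $p=\infty$ follows by a limit.

**Lemma 2.2 (Lewis [11]; Kadec and Snobar [9] for $p=1,\infty$).** *Every subspace of $\ell_p^n$ of dimension at most $k$ is the range of a projection of norm at most $k^\theta$.*

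*Proof of Theorem 1.1.* Let $X$ attain (1). We may assume $X\neq0$.

Fix a mode $t$, and view tensors as matrices whose columns are the mode-$t$ fibers. Each branch of $T$ at $t$ contributes a space of dimension at most $k$. Hence $X=UV$ with $U$ and $V$ of full rank $r\le k^D$. Apply Lemma 2.1 to $V$ and $\Delta=A-X$. Let $S_t$ be the span of the fibers $A_J$, and put $Y_t=A_JV_J^{-1}V$. Then
$$A-Y_t=\Delta-\Delta_JV_J^{-1}V,$$
so $\|A-Y_t\|_p\le\delta:=c_{p,k^D}\mathsf{OPT}$. Also $Y_t=(A_JV_J^{-1}U^+)X$ is obtained from $X$ by a linear map on one mode, so $\operatorname{rank}_TY_t\le k$.

We claim that for every nonempty set $B$ of modes there is a tensor $Y_B$ such that:

- $\operatorname{rank}_TY_B\le k$;
- its mode-$t$ fibers lie in $S_t$ for all $t\in B$;
- $\|A-Y_B\|_p\le(2k^\theta+1)^{s(B)}\delta$.

We have proved this for $|B|=1$. Otherwise, let $e$ be the first query of an optimal search in $B$. It splits $B$ into nonempty sets $B_1,B_2$ with $s(B_i)\le s(B)-1$. Unfold all tensors at $e$, with rows indexed by the side containing $B_1$. Let $\Pi$ be the projection from Lemma 2.2 onto the column space of $Y_{B_1}$, and put $Y_B=\Pi Y_{B_2}$.

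Then $Y_B=Y_{B_1}M$ for some matrix $M$. This form shows that $Y_B$ inherits from $Y_{B_1}$ the rank bound at $e$, and all rank and fiber conditions on the first side of $e$. The form $\Pi Y_{B_2}$ shows that it inherits those on the second side from $Y_{B_2}$. Finally,
$$A-Y_B=(A-Y_{B_1})+\Pi(Y_{B_1}-Y_{B_2}),$$
so the error grows by a factor of at most $2k^\theta+1$. Taking $B=[d]$ proves the theorem. ∎

## 3 Lower Bounds

We first state three lemmas. The first removes the choice of fibers from the problem.

**Lemma 3.1.** *Let $\operatorname{rank}_TF\le k$ and $\varepsilon>0$. For each mode $t$, let $U_t$ be a subspace, and let $F_t$ be a tensor with mode-$t$ fibers in $U_t$ and $\|F-F_t\|_p\le\varepsilon$. Suppose that $F$ is at $\ell_p$ distance at least $g\varepsilon$ from $U_1\otimes\cdots\otimes U_d$. Then*
$$\alpha\ge\frac g{4Rd^2}-1,$$
*on a tensor whose mode sizes are $\operatorname{poly}(R,d)$ times those of $F$. If $p=\infty$, then also $\alpha\ge g-1$.*

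The second lemma builds $F$ from a combinatorial object. Give each mode $t$ a finite set $\Omega_t$ and a subspace $V_t\subseteq\mathbb R^{\Omega_t}$. A *wire* consists of two modes $u\ne v$ and functions $\beta:\Omega_u\to\{\pm1\}$ and $\beta':\Omega_v\to\{\pm1\}$. It is *broken* at $\omega\in\Omega=\prod_t\Omega_t$ if $\beta(\omega_u)\ne\beta'(\omega_v)$.

Given a list of wires, let $b(\omega)$ be the number of broken wires. The *congestion* $\rho$ is the largest number of wires whose ends are separated by one edge of $T$.

**Lemma 3.2.** *Let $\Phi,\Phi_1,\dots,\Phi_d,\nu$ be tensors on $\Omega$ such that:*

- *the mode-$t$ fibers of $\Phi_t$ lie in $V_t$;*
- *$\nu$ vanishes wherever $b>0$;*
- *$\nu\perp V_1\otimes\cdots\otimes V_d$ and $\langle\nu,\Phi\rangle\ne0$.*

*If $m$ is a power of two with $m^\rho\operatorname{rank}_T\Phi\le k$, then the hypothesis of Lemma 3.1 holds with*
$$g=\frac{|\langle\nu,\Phi\rangle|}{\|\nu\|_{p'}\,\max_t\|(\Phi-\Phi_t)\,m^{-\theta b}\|_p}. \tag{2}$$

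The product in the denominator is entry-wise. Suppose that all the data depend only on $T$, and that $\Phi_t=\Phi$ wherever $b<b_0$. Taking $m$ as large as possible gives
$$g\ge c\,k^{\theta b_0/\rho} \tag{3}$$
for all $k\ge\operatorname{rank}_T\Phi$, where $c>0$ depends only on $T$. For smaller $k$, Theorem 1.2 is vacuous once $c_T$ is small enough.

For the third lemma, let $E(v)$ be the set of edges at $v$. The vertex $v$ is a *sink* if all of them point to $v$.

**Lemma 3.3.** *Suppose that every vertex of $T$ is a mode. There are real numbers $\mu_o$, indexed by the orientations $o$ of $T$, with $\sum_o\mu_o=1$ and the following property. Let $S\supseteq E(v)$ be a set of fewer than $s$ edges, oriented so that $v$ is a sink. Then the sum of $\mu_o$ over all extensions $o$ of this orientation is zero.*

We now derive the theorems from the lemmas. The second part of Theorem 1.2 needs a different choice of $\Phi$ and is proved in Appendix A.

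*Proof of Theorem 1.2, part 1.* Mode $v$ holds one bit $x_{v,e}\in\{\pm1\}$ for each $e\in E(v)$. For each edge $e=uv$, a wire compares $x_{u,e}$ with $x_{v,e}$. Thus $\rho=1$. Let $V_v$ be spanned by all multilinear monomials in the bits of $v$ except their full product. Define
$$\Phi=\sum_o\mu_o\prod_ex_{\mathrm{head}_o(e),\,e}.$$

Where no wire is broken, let $x_e$ be the common bit on $e$ and put $\nu=\prod_ex_e$. Elsewhere put $\nu=0$. On the support of $\nu$ we have $\Phi=\nu$, so $\langle\nu,\Phi\rangle\ne0$.

A product of monomials, one from each mode, is orthogonal to $\nu$ unless it uses exactly one of the two bits on every edge. In that case it defines an orientation of $T$. This orientation has a sink $v$, and the monomial at $v$ is the excluded one. Hence $\nu\perp V_1\otimes\cdots\otimes V_d$.

Now fix the bits of all modes except $v$, and let $S'$ be the set of broken edges outside $E(v)$. In the resulting fiber of $\Phi$, the excluded monomial has coefficient
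$$\sum_{o:\ v\text{ is a sink}}\mu_o\prod_{e\notin E(v)}x_{\mathrm{head}_o(e),\,e}.$$
The product depends only on how $o$ orients $S'$. By Lemma 3.3, the coefficient is zero whenever $|S'|+|E(v)|<s$.

If the coefficient is not zero, we make it zero by changing one entry of the fiber, namely the entry at which every wire of $v$ is broken. At least $s$ wires are broken at that entry. Doing this in every fiber defines $\Phi_v$. So (3) holds with $b_0=s$, and Lemma 3.1 completes the proof. ∎

*Proof of Theorem 1.3.* We use the first $d_0=2^{j+1}-1$ modes and give the others size one, with $V_t=\mathbb R$ and $\Phi_t=\Phi$. Mode $t\le d_0$ holds two bits $\ell_t,r_t$, and $V_t=\operatorname{span}\{1,\ell_t,r_t\}$. For $t<d_0$, a wire compares $r_t$ with $\ell_{t+1}$.

Each set of broken wires occurs at exactly $N_0=2^{d_0+1}$ points. Where no wire is broken, let $\nu$ be the product of the $d_0+1$ free bits, and let $\nu=0$ elsewhere. Elements of $V_1\otimes\cdots\otimes V_d$ have degree at most $d_0$, so they are orthogonal to $\nu$.

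For an interval $I$, write $\ell_I=\prod_{t\in I}\ell_t$ and $r_I=\prod_{t\in I}r_t$. Split $[d_0]$ recursively as $I=I^-\cup\{u\}\cup I^+$, where $u$ is the midpoint. Define
$$\Psi_{\{t\}}=\ell_tr_t,\qquad \Psi_I=\Psi_{I^-}\,r_ur_{I^+}+\ell_{I^-}\ell_u\,\Psi_{I^+}-\Psi_{I^-}\Psi_{I^+}, \tag{4}$$
and let $\Phi=\Psi_{[d_0]}$. Put $L_I=\ell_{I^-}\ell_u-\Psi_{I^-}$ and $K_I=r_ur_{I^+}-\Psi_{I^+}$. Then
$$\Psi_I=\ell_{I^-}\ell_ur_ur_{I^+}-L_IK_I, \tag{5}$$
$$\Psi_I=\Psi_{I^-}K_I+\ell_{I^-}\ell_u\Psi_{I^+}=\Psi_{I^+}L_I+\Psi_{I^-}r_ur_{I^+}. \tag{6}$$

Let $b^-$ and $b^+$ count the broken wires inside $I^-\cup\{u\}$ and $\{u\}\cup I^+$, and let $b_I=b^-+b^+$. We claim that for $I=[a,z]$:

- (a) $L_I=0$ if $b^-=0$, and $K_I=0$ if $b^+=0$;
- (b) $\Psi_I=\ell_Ir_z=\ell_ar_I$ if $b_I=0$;
- (c) $|\Psi_I|\le3^{\max(b_I-1,0)}$.

For singletons, (b) and (c) are clear. For larger intervals, (a) follows from (b) for $I^\pm$, and (b) follows from (a) and (5). If $b^-=0$ or $b^+=0$, then (5) gives $|\Psi_I|=1$. Otherwise each of the three terms in (4) has absolute value at most $3^{b_I-2}$. This proves (c). It also follows that $|L_I|\le3^{b^-}$ and $|K_I|\le3^{b^+}$.

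In each product in (4), the factors involve disjoint sets of modes. So the monomial $\ell_tr_t$ enters $\Phi$ only through $\Psi_{\{t\}}$. If $\{t\}$ does not occur in the recursion, let $\Phi_t=\Phi$. Otherwise, define $\Phi_t$ by replacing $\Psi_{\{t\}}$ with $0$.

By (6), $\Phi-\Phi_t$ is then $\ell_tr_t$ times one factor for each of the $j$ larger intervals containing $t$. The factor is $K_I$ if $t\in I^-$, and $L_I$ if $t\in I^+$. These factors are controlled by disjoint sets of wires. Hence $|\Phi-\Phi_t|\le3^b$, and $\Phi=\Phi_t$ wherever $b<j$.

Equation (6) also bounds the rank. For a cut to the left of $u$, the first form shows that the rank of $\Psi_I$ exceeds that of $\Psi_{I^-}$ by at most one. The second form handles cuts to the right of $u$. So $\operatorname{rank}_T\Phi\le j+1$.

Let $m$ be the largest power of two with $m(j+1)\le k$, and put $\lambda=m^\theta$. We have $\langle\nu,\Phi\rangle/\|\nu\|_{p'}=N_0^{1/p}$.

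In part 1, $\lambda\ge k^\theta/\sqrt{2(j+1)}\ge k^\theta/d\ge6d$. There are at most $d^w$ sets of $w$ wires, so
$$\|(\Phi-\Phi_t)\lambda^{-b}\|_p\le N_0^{1/p}\sum_{w\ge j}(3d/\lambda)^w\le2N_0^{1/p}(3d/\lambda)^j.$$
Thus (2) gives $g\ge\frac12(k^\theta/(3d^2))^j$. The tensor built in Lemma 3.2 has mode sizes at most $4m^2$.

In part 2, $\lambda\ge\sqrt{k/(2(j+1))}\ge3$, and (2) gives $g\ge(\lambda/3)^j$. Lemma 3.1 completes both parts. ∎

It remains to prove the three lemmas.

*Proof of Lemma 3.1.* We enlarge each index $i_t$ to a pair $(i_t,y_t)$ with $y_t\in[N]$, and divide the norms of enlarged tensors by $N^{d/p}$. Let $X(i,y)=F(i)$, so that $\operatorname{rank}_TX\le k$. For signs $\xi_u(y)$, where $u\in[d]$ and $y\in[N]^d$, put
$$A(i,y)=F(i)+Rd\sum_{u=1}^d\xi_u(y)\,(F-F_u)(i).$$
Then $\mathsf{OPT}\le\|A-X\|_p\le Rd^2\varepsilon$.

A *line* in direction $t$ is a function $y_t\mapsto\xi_u(y)$, with $u$ and the other coordinates of $y$ fixed. Use the averaged inner product on $[N]$, and choose the signs independently at random. There are $dN^{d-1}$ lines in each direction. By Hoeffding's inequality and a union bound, we can take $N=\operatorname{poly}(R,d)$ and fix signs with the following property. In each direction, the lines and the constant function $1$ have pairwise inner products at most $1/(4Rd^2)$ in absolute value.

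Now let any $R$ fibers be selected in each mode. Those in mode $t$ involve at most $Rd$ lines. We seek $w_t:[N]\to\mathbb R$ with:

- inner product $1$ with the constant function;
- inner product $-1/(Rd)$ with each involved line of $\xi_t$;
- inner product $0$ with all other involved lines.

The vector of prescribed values has $\ell_1$ norm at most $1+1/d$. The Gram matrix differs from the identity by at most $1/(4d)$ in the $\ell_1$ operator norm. So there is a solution in the span of these sign functions, with
$$\|w_t\|_\infty\le\frac{1+1/d}{1-1/(4d)}.$$

Consider the map $Y\mapsto\mathbb E_y\big[\prod_tw_t(y_t)\,Y(\cdot,y)\big]$. It has norm at most $4e/3<4$, and it sends $X$ to $F$. Averaging a selected mode-$t$ fiber against $w_t$ gives a fiber of $F-(F-F_t)=F_t$, which lies in $U_t$. Hence the map sends every feasible output $Y$ into $U_1\otimes\cdots\otimes U_d$. Therefore
$$g\varepsilon\le4\|X-Y\|_p\le4\|A-Y\|_p+4Rd^2\varepsilon,$$
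which proves the first claim.

For $p=\infty$, choose labels $\tau(y)\in[d]$ independently and uniformly, and put $A(i,y)=F_{\tau(y)}(i)$. Then $\mathsf{OPT}\le\varepsilon$. We require that for every $t$ and every $R$ settings of the other coordinates of $y$, some value $y_t^*$ gives $\tau=t$ in all $R$ settings. This fails with probability at most $dN^{dR}(1-d^{-R})^N$, which is less than $1$ for large $N$.

For any selection, the mode-$t$ fibers restricted to $y_t^*$ lie in $U_t$. Hence $Y(\cdot,y^*)\in U_1\otimes\cdots\otimes U_d$, and $\|A-Y\|_\infty\ge g\varepsilon-\varepsilon$. ∎

*Proof of Lemma 3.2.* Put $Q_1=I$ and $Q_{-1}=H$. Put $P_a=Q_a$ if $p\ge2$, and $P_a=Q_{-a}$ if $p<2$. To a wire whose two bits are $a,a'$, attach the matrix $W=P_aQ_{a'}$.

For $p\ge2$, an intact wire carries $I$ and a broken wire carries $H$. For $p<2$ the roles are exchanged. We have $\|I\|_p=m^{1/p}$ and $\|H\|_p=m^{2/p-1/2}$. Let $\sigma$ be the $\ell_p$ norm on an intact wire. In both cases the $\ell_p$ norm on a broken wire is $\sigma m^{-\theta}$, and the $\ell_{p'}$ norm on an intact wire is $m/\sigma$.

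Let there be $n$ wires. The index of mode $t$ consists of $\omega_t$ and one index in $[m]$ for each wire ending at $t$. Let $\mathcal W$ be the product over all wires of $W(i,i')$, where $i,i'$ are the indices at the two ends. Define
$$F=\Phi\,\mathcal W,\qquad F_t=\Phi_t\,\mathcal W,\qquad\hat\nu=m^{-n}\nu\,\mathcal W.$$
Since $W(i,i')=\sum_{h\in[m]}P_a(h,i)\,Q_{a'}(h,i')$, a wire contributes a factor of at most $m$ to the rank at each edge that separates its ends. So $\operatorname{rank}_TF\le k$. Also
$$\|F-F_t\|_p=\sigma^n\|(\Phi-\Phi_t)\,m^{-\theta b}\|_p.$$

Let $U_t$ be spanned by the products of a function $f_t\in V_t$ with one factor for each wire ending at $t$. This factor is $P_a(h,i)$ or $Q_{a'}(h',i')$, according to the end, with an arbitrary fixed $h$ or $h'$. The expansion of $W$ shows that the mode-$t$ fibers of $F_t$ lie in $U_t$.

Pair $\hat\nu$ with a product of such generators, one from each mode. Summing over the indices of a wire gives
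$$\sum_{i,i'}P_a(h,i)\,W(i,i')\,Q_{a'}(h',i')=(P_aP_aQ_{a'}Q_{a'})(h,h')=I(h,h'),$$
which does not depend on $\omega$. So the pairing is a multiple of $\langle\nu,f_1\otimes\cdots\otimes f_d\rangle=0$.

Finally, $\langle\hat\nu,F\rangle=\langle\nu,\Phi\rangle$. Since all wires are intact on the support of $\nu$, we also have $\|\hat\nu\|_{p'}=\sigma^{-n}\|\nu\|_{p'}$. By Hölder's inequality, the distance from $F$ to $U_1\otimes\cdots\otimes U_d$ is at least $\sigma^n|\langle\nu,\Phi\rangle|/\|\nu\|_{p'}$. This gives (2). Its denominator is nonzero because $\Phi\notin V_1\otimes\cdots\otimes V_d$. ∎

*Proof of Lemma 3.3.* Let $S$ be a set of fewer than $s$ edges. Call a component $C$ of $T-S$ *light* if $s(C)+|S|<s$. Call an orientation of $S$ *bad* if some light component is a sink, meaning that all its boundary edges point into it. We need two facts.

First, the bad orientations form a connected subgraph of the cube of all orientations of $S$. Indeed, each light component contributes a subcube. Two components share at most one boundary edge, so any two of these subcubes meet or are adjacent.

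Second, if two bad orientations differ only on $e$, then their common restriction to $S-e$ is bad. If either has a light sink not incident to $e$, that component remains a light sink. Otherwise their light sinks are the two components $C_1,C_2$ joined by $e$. Then $C_1\cup C_2$ is a sink, and it is light because $s(C_1\cup C_2)\le1+\max_is(C_i)$.

Let $\mathcal B_S$ be the space of functions of $o$ that depend only on $o|_S$ and vanish unless $o|_S$ is bad. We claim that $1\notin\sum_S\mathcal B_S$.

Suppose that $1=\sum_Sf_S$ with $f_S\in\mathcal B_S$, and take a largest nonempty $S$ with $f_S\ne0$. No other term has a nonzero Fourier coefficient at $S$, so neither does $f_S$. This means that $f_S$ has equal sums on the two sides of the bipartite cube. On a connected bipartite graph, such a function is a linear combination of indicators of adjacent pairs, as one sees by stripping leaves from a spanning tree.

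By the two facts, $f_S\in\sum_{e\in S}\mathcal B_{S-e}$. Repeating this step gives $1\in\mathcal B_\emptyset$. But $T$ itself is not light, so $\mathcal B_\emptyset=\{0\}$. This proves the claim.

Hence some vector $\mu$ has sum $1$ and is orthogonal to every $\mathcal B_S$. If $S\supseteq E(v)$ and $|S|<s$, then $\{v\}$ is a light component, so $\mu$ has the required property. ∎

## 4 Analysis of Cross Approximation Algorithms

Algorithm 1 uses exhaustive search, so our lower bounds apply to every algorithm that builds its output from fibers in this way. A *TT cross approximation with $r$ pivots* [14] has the form
$$Y(i_1,\dots,i_d)=A(i_1,J_1)\,M_1\,A(I_1,i_2,J_2)\,M_2\cdots M_{d-1}\,A(I_{d-1},i_d).$$
Here $I_t$ is a set of at most $r$ prefixes and $J_t$ is a set of at most $r$ suffixes. The usual choice is $M_t=A(I_t,J_t)^{-1}$. We allow arbitrary matrices $M_t$, which covers truncated and regularized variants, and we do not require nested pivots.

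**Corollary 4.1.** *Both bounds of Theorem 1.3, with $R=r^2$, hold for the best TT cross approximation with $r$ pivots. In particular:*

1. *In the Chebyshev norm, for $k\ge\log_2^2d$ and large $d$, the worst-case ratio is $k^{\Omega(\log d)}$ for every $r$.*
2. *For each fixed $p\ne2$ there are ranks $k=\operatorname{poly}(d)$ at which a polynomial ratio requires $r=d^{\Omega(\log d)}$.*

*Proof.* Every mode-$t$ fiber of $Y$ is a combination of the at most $r^2$ fibers $A(I_{t-1},\cdot\,,J_t)$. So $Y$ is feasible for Algorithm 1, and part 1 follows from Theorem 1.3(2). For part 2, take $k=\lceil(6d^3)^{1/\theta}\rceil$. Theorem 1.3(1) then gives ratio at least $(2d)^j/(8r^2d^2)-1$. ∎

## A Lower Bound for General Trees

A vertex that is not a mode cannot hold bits, so we need a different $\Phi$. Each mode will hold a nonzero number $\zeta_t$, and the wires will test these numbers for equality. The target is $1/z$ on the constant vectors $(z,\dots,z)$, while the modes may use only polynomials.

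For a partition $\pi$ of $[d]$, let $L_\pi$ be the space of vectors that are constant on its blocks. A Laurent polynomial restricted to $L_\pi$ has one variable for each block.

**Lemma A.1.** *Let $\mathcal P$ be a nonempty family of partitions of $[d]$ that is closed under merging blocks. Suppose that some blocks of each $\pi\in\mathcal P$ are marked, so that:*

- *the block of the one-block partition is marked;*
- *if $\pi'$ arises from $\pi\in\mathcal P$ by merging two blocks, then every marked block of $\pi'$ contains a marked block of $\pi$.*

*Then there is a Laurent polynomial $\Phi$ with $\Phi(z,\dots,z)=1/z$ whose restriction to each $L_\pi$, $\pi\in\mathcal P$, has no negative powers of unmarked variables.*

We prove the lemma in Appendix B.

*Proof of Theorem 1.2, part 2.*

**The marking.** Let $\partial B$ be the least number of edges of $T$ that separate a set $B$ of modes from the other modes. This function is subadditive. Let
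$$\mathcal P=\Big\{\pi:\sum_{B\in\pi}\partial B<s\Big\},$$
and mark $B\in\pi$ if $s(B)+\sum_{B'\in\pi,\,B'\ne B}\partial B'\ge s$. Then $\mathcal P$ is closed under merging, the block $[d]$ is marked, and no singleton is marked.

Let $\pi'$ merge the blocks $B_1,B_2$ of $\pi$, where $s(B_1)\ge s(B_2)$. A marked block of $\pi'$ other than $B_1\cup B_2$ is marked in $\pi$, by subadditivity. Querying a minimum cut for $B_2$ shows that $s(B_1\cup B_2)\le\partial B_2+s(B_1)$. So if $B_1\cup B_2$ is marked in $\pi'$, then $B_1$ is marked in $\pi$. Lemma A.1 therefore applies and gives $\Phi$.

**The tensors.** Let $L\ge d$ bound all exponents in $\Phi$, and let $q\ge dL+2$ be a power of two. Put $\Omega_t=\{1,\dots,q\}$, and let $V_t$ be the polynomials of degree at most $L$.

On these $q$ points, $1/z$ is not a polynomial $f$ of degree at most $dL$, since $zf(z)-1$ would have too many roots. So there is a $\nu$ supported on the constant vectors with $\nu\perp V_1\otimes\cdots\otimes V_d$ and $\langle\nu,\Phi\rangle\ne0$.

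Let $\pi(\zeta)$ be the partition of $[d]$ by equal coordinates of $\zeta$. We define $\Phi_t$ fiber by fiber, so that $\Phi_t(\zeta)=\Phi(\zeta)$ whenever $\pi(\zeta)\in\mathcal P$. Fix all coordinates except $\zeta_t$. Let $\pi$ be their partition by equal values, with the singleton $\{t\}$ added.

- If $\pi\in\mathcal P$, the fiber of $\Phi$ already lies in $V_t$, because $\{t\}$ is unmarked.
- Otherwise, $\pi(\zeta)\in\mathcal P$ is possible only if $\zeta_t$ equals another coordinate. We interpolate $\Phi$ at these fewer than $d$ values.

**The wires.** Root $T$, and let each vertex that is not a mode choose a uniformly random child. Following these choices leads from every vertex $v$ to a mode $f(v)$. For each edge $uv$ with $f(u)\ne f(v)$, create a *link* between $f(u)$ and $f(v)$. The links leaving a set $B$ of modes correspond to edges that separate $B$ from the other modes. So there are at least $\partial B$ of them.

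Fix an edge $e$, and let $u_1,u_2,\dots$ be the vertices above it, with $\gamma_1,\gamma_2,\dots$ children. The vertices that $f$ sends below $e$ are those below $e$, together with an initial segment $u_1,\dots,u_i$. Hence $e$ separates at most $1+\sum_{a\le i}(\gamma_a-1)$ links. The expectation of this number is at most
$$1+\sum_a\frac{\gamma_a-1}{\gamma_1\cdots\gamma_a}\le2,$$
since the sum telescopes.

Take the links of all $n$ equally likely outcomes together. Each edge separates at most $2n$ links. If $\pi(\zeta)\notin\mathcal P$, then at least $\frac n2\sum_{B\in\pi(\zeta)}\partial B\ge ns/2$ links join unequal coordinates.

Finally, replace each link by $q$ wires. At an end holding $z$, the bit of the $i$-th wire is entry $(z,i)$ of a $q\times q$ Hadamard sign matrix. Equal coordinates break none of these wires, and unequal coordinates break exactly $q/2$. So (3) holds with $\rho\le2nq$ and $b_0=nsq/4$. This gives $g\ge ck^{\theta s/8}$, and Lemma 3.1 completes the proof. ∎

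## B Proof of Lemma A.1

Call $\Phi$ *$N$-good* at $\pi$ if all its partial derivatives of order less than $N$, restricted to $L_\pi$, have no negative powers of unmarked variables. We show by induction on $|\mathcal P|$ that for every $N\ge1$, some $\Phi$ with $\Phi(z,\dots,z)=1/z$ is $N$-good on all of $\mathcal P$. If $|\mathcal P|=1$, take $\Phi=1/\zeta_1$.

Otherwise, let $\pi\in\mathcal P$ have the most blocks. By induction, take $\Phi$ that is $(N+2Nd^2)$-good on $\mathcal P\setminus\{\pi\}$. Choose one coordinate $y_a$ from each block $a$ of $\pi$. For every other coordinate $\zeta_i$, in block $a$, put $\eta_i=\zeta_i-y_a$. Let $\mathcal I$ be the ideal generated by the $\eta_i$ in the ring of Laurent polynomials. Taylor expansion gives
$$\Phi\equiv\sum_{|\beta|<N}\psi_\beta(y)\,\eta^\beta\pmod{\mathcal I^N}.$$

Let $\mathcal L$ be the ring of Laurent polynomials in $y$. Let $\mathcal O\subseteq\mathcal L$ be the subring with no negative powers of unmarked variables. It has unique factorization. Let $h$ be the product of $\zeta_i-\zeta_{i'}$ over all pairs $i<i'$ in different blocks of $\pi$, and let $h_0(y)$ be its restriction to $L_\pi$. Put
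$$G=h_0^{2N}=\prod_{\{a,b\}}(y_a-y_b)^{e_{ab}},\qquad e_{ab}\le2Nd^2 .$$

**Step 1.** *Each $\psi=\psi_\beta$ lies in $\mathcal O+(y_a-y_b)^{e_{ab}}\mathcal L$, for every pair $a\ne b$.*

Name the two blocks so that $b$ is marked if either is, and let $\pi'$ merge them. Expand $\psi$ in $y_a$ around $y_b$, modulo $(y_a-y_b)^{e_{ab}}$. The coefficients are combinations of derivatives of $\Phi$ of order less than $N+2Nd^2$, restricted to $L_{\pi'}$. They have negative powers only in the marked blocks of $\pi'$. By the hypothesis on markings, they lie in $\mathcal O$.

**Step 2.** *Each $\psi=\psi_\beta$ lies in $\mathcal O+G\mathcal L$.*

Write $\psi=f/M$, where $f\in\mathcal O$ and $M$ is a monomial in the unmarked variables. Suppose that $y_c$ divides $M$. Since $y_a-y_b$ is coprime to every monomial, Step 1 gives
$$f\in M\mathcal O+(y_a-y_b)^{e_{ab}}\mathcal O.$$
Now set $y_c=0$. Then each $(y_a-y_b)^{e_{ab}}$ divides $f$, and the forms $y_a-y_b$ remain nonzero and pairwise non-proportional. So $G$ divides $f$ after this substitution.

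Hence $y_c$ divides $f-Gf'$ for some $f'\in\mathcal O$. The function $\psi-Gf'/M$ has a smaller denominator and still satisfies the conclusion of Step 1. We repeat until $M=1$.

**Step 3.** Write $\psi_\beta=o_\beta+G\chi_\beta$ with $o_\beta\in\mathcal O$ and $\chi_\beta\in\mathcal L$. Since $h_0-h\in\mathcal I$, the binomial theorem gives $G\equiv h^Nh'\pmod{\mathcal I^N}$ for some polynomial $h'$. Put
$$\Phi^*=\Phi-h^Nh'\sum_\beta\chi_\beta\,\eta^\beta.$$
Then $\Phi^*\equiv\sum_\beta o_\beta\eta^\beta\pmod{\mathcal I^N}$, so $\Phi^*$ is $N$-good at $\pi$.

No other partition $\pi''\in\mathcal P$ refines $\pi$, so $h$ vanishes on $L_{\pi''}$. The correction therefore changes no derivative of order less than $N$ on $L_{\pi''}$. In particular, it does not change the values on constant vectors. Thus $\Phi^*(z,\dots,z)=1/z$, and $\Phi^*$ is $N$-good on all of $\mathcal P$. ∎
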